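# A Short Proof of Independent Nash Equilibrium Learning in Partially Observable Markov Potential Games with Decoupled Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Jordan and Kamgarpour that independent soft policy iteration over finite history windows finds an approximate Nash equilibrium of a partially observable Markov potential game with decoupled dynamics. For the same algorithm and assumptions, we give a self-contained proof in four short lemmas. The proof linearizes the exact potential before approximating anything, and it controls estimation errors only on average. It needs no surrogate game, no near-potential and no uniform bound on $Q$-function errors. It also improves the complexity from quasi-polynomial to polynomial in $1/\epsilon$ when the other problem parameters are fixed. The published parameter values need a correction: we show that the guarantee is false with exploration probability $\epsilon$. We prove it with corrected values that stay within the published complexity bound.

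## 1 Introduction

In many multi-agent systems, each agent sees only a noisy signal of its state and cannot communicate with the others. Partially observable Markov games (POMGs) model this situation. Learning in them is difficult because a best response may depend on the whole history, and because the joint spaces grow exponentially with the number of players. Jordan and Kamgarpour [1] addressed both difficulties for potential games in which the players interact only through their rewards. This paper gives a simpler proof of their main theorem.

**Finite windows under partial observability.** When the Bayes filter forgets its prior quickly, a single agent loses little by acting on a short window of its history [2], and good window policies can be learned [3, 4, 5]. In games, guarantees are available when the players share information [6, 7]. The result of [1] requires no sharing. Its proof, the only one we know, builds a Markov game on joint windows and shows that this game is near-potential. It then estimates each player's $Q$-function at every window and transfers equilibria back to the POMG. This takes ten lemmas and two propositions, together with concentration and ascent estimates from [8].

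**Soft policy iteration.** The algorithm of [1] adapts that of Zhang et al. [8], a multi-agent form of conservative policy iteration [9]. Our argument follows the classical plan for such methods. A Frank–Wolfe ascent bound gives approximate stationarity [11], and a concentrability coefficient turns stationarity into optimality [9, 10]. For Frank–Wolfe methods in potential games see [12, 13], and for recent online results under full observability see [14]. Measuring errors in mean square and then changing measure is standard [15]. The coverage of nearby policies by greedy exploration is studied in [16].

**Contributions.**

1. We expand the exact potential of the POMG to first order (Lemma 2). Each derivative is the gain of one player deviating at one step. All approximation then takes place in a single-player problem, and every approximation error is multiplied by the stepsize.
2. We bound the estimation error only under the sampling distribution, with no union bound (Lemma 3). This distribution covers all one-step deviations, so one telescoping identity relates their gains to the Nash gap (Lemma 4).
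3. We deduce the convergence theorem, with a complexity exponent that no longer depends on the accuracy or on the smallest observation probability (Theorem 1).
4. We show that the exploration probability printed in [1] must be changed (Proposition 1). Section 5 compares all parameter values.

Section 2 fixes the model and Section 3 states two structural lemmas. Section 4 recalls the algorithm, Section 5 gives the guarantee, and Section 6 concludes. The appendices contain complete proofs. Beyond elementary probability and finite-horizon dynamic programming, they use only Hoeffding's inequality.

## 2 Problem setting

Write $[n]=\{1,\dots,n\}$ and $\|\nu-\nu'\|_{TV}=\frac12\|\nu-\nu'\|_1$. We often use that $|\mathbb E_\nu f-\mathbb E_{\nu'}f|\le c\,\|\nu-\nu'\|_{TV}$ when $0\le f\le c$.

**POMG.** There are $N$ players and $H$ steps. Player $i$ has finite state, action and observation sets $\mathcal S_i,\mathcal A_i,\mathcal O_i$. Put $A=\max_i|\mathcal A_i|$ and $O=\max_i|\mathcal O_i|$, and exclude the trivial case $A=1$. Independently across players,
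$$s_{i,1}\sim\mu_i,\qquad o_{i,h}\sim\mathbb O_{i,h}(\cdot\mid s_{i,h}),\qquad s_{i,h+1}\sim\mathbb P_{i,h}(\cdot\mid s_{i,h},a_{i,h}).$$
The reward $r_{i,h}(s_h,a_h)\in[0,1]$ depends on the joint state and the joint action.

**Histories and policies.** The local history at step $h$ is $\tau_{i,h}=(o_{i,1},a_{i,1},\dots,o_{i,h})$. For $m\in[H]$, the window $w_{i,h}$ consists of its last $\min(h,m)$ observations and the actions between them. We write $w\circ(a,o)$ for the window that follows $w$ after action $a$ and observation $o$.

Policies in $\Pi_i^H$ draw $a_{i,h}$ from a distribution $\pi_{i,h}(\cdot\mid\tau_{i,h})$. Those in $\Pi_i^m\subseteq\Pi_i^H$ use only the window. The product classes are $\Pi^H$ and $\Pi^m$, and the value of player $i$ is $V_i(\pi)=\mathbb E_\pi\sum_h r_{i,h}(s_h,a_h)\in[0,H]$. Under a product policy the local trajectories are independent, and the law of the $i$-th one depends only on $\pi_i$.

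**Nash equilibria.** Define
$$\mathrm{Gap}_i(\pi)=\max_{\sigma\in\Pi_i^H}V_i(\sigma,\pi_{-i})-V_i(\pi),\qquad \mathrm{Gap}(\pi)=\sum_i\mathrm{Gap}_i(\pi).$$
The policy $\pi$ is an $\epsilon$-approximate Nash equilibrium if $\mathrm{Gap}_i(\pi)\le\epsilon$ for every $i$. Thus deviations may use the full history.

**Potential structure.** Our four assumptions are those of [1], with the same numbering.

**Assumption 1.** There are functions $\phi_h(s,a)$ such that, for all $i$ and $h$, the difference $r_{i,h}-\phi_h$ does not depend on $(s_i,a_i)$.

## 3 Finite-window approximation and exact potential structure

### 3.1 Finite-window policies and filter stability

Let $b_{i,h}(\cdot\mid\tau)$ be the posterior law of $s_{i,h}$ given the local history $\tau$. Let $b^m_{i,h}(\cdot\mid w)$ be the output of the filter that starts from a fixed prior at the first step of the window $w$. This prior is $\mu_i$ if the window starts at step 1, and may be $\mu_i$ or any other law otherwise. Joint beliefs are products of local ones. We write $B_h(\nu,a,o)$ for the Bayes update of a joint belief $\nu$ from step $h$ to step $h+1$.

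**Assumption 2.** There is $\rho\in(0,1]$ such that
$$\|B_h(\nu,a,o)-B_h(\nu',a,o)\|_{TV}\le(1-\rho)\|\nu-\nu'\|_{TV}$$
for all $h,a,o$ and all beliefs $\nu,\nu'$ that the full or restarted filter can hold at step $h$.

In [1] this inequality is displayed for posteriors of full histories and then also applied to restarted filters (in their Lemma 4). Our wording makes that use explicit. The two wordings coincide if the restart prior, which [1] leaves free, is the predicted state law after some fixed history.

**Assumption 3.** There is $\beta>0$ with $\mathbb O_{i,h}(o\mid s)\ge\beta$ for all $i,h,s,o$.

In the proofs, Assumption 3 serves only to make all conditional probabilities well defined.

**Window process.** For $h<H$, let
$$P^m_{i,h}(o\mid w,a)=\sum_{s,s'}b^m_{i,h}(s\mid w)\,\mathbb P_{i,h}(s'\mid s,a)\,\mathbb O_{i,h+1}(o\mid s').$$
In the *window process* of player $i$, the first observation has its true law and later observations are drawn from $P^m_{i,h}$. Let $d^{m,\sigma}_{i,h}$ be the law of the window at step $h$ in this process under the policy $\sigma$. This is the superstate occupancy of [1]. Given $\pi_{-i}$, let $R_{i,h}(w,a)$ be the mean of $r_{i,h}$ when $s_i\sim b^m_{i,h}(\cdot\mid w)$, $a_i=a$, and the other players independently follow $\pi_{-i}$ in the true POMG. Finally, put
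$$\theta=(1-\rho)^{m-1}\ \text{ if } m<H,\qquad \theta=0\ \text{ if } m=H.$$

**Lemma 1.** *Let Assumptions 2 and 3 hold. Fix $i$, $\pi\in\Pi^m$ and $\sigma\in\Pi^H_i$.*

*(a) Under $(\sigma,\pi_{-i})$ and given $(\tau_{i,h},a_{i,h})$, the mean reward is within $\theta$ of $R_{i,h}(w_{i,h},a_{i,h})$. The law of the next observation is within $\theta$ of $P^m_{i,h}(\cdot\mid w_{i,h},a_{i,h})$ in total variation.*

*(b) The laws of $(\tau_{i,H},a_{i,H})$ under $\sigma$ in the POMG and in the window process are within $(H-1)\theta$ in total variation.*

*(c) $\mathrm{Gap}_i(\pi)\le\max_{\sigma'\in\Pi_i^m}V_i(\sigma',\pi_{-i})-V_i(\pi)+2H^2\theta$.*

This is a single-agent simulation lemma of the usual kind [17, 4].

### 3.2 Linearizing the potential

Let $\Phi(\pi)=\mathbb E_\pi\sum_h\phi_h(s_h,a_h)$. That $\Phi$ is an exact potential is observed in [8] for fully observed games, and in the proof of Proposition 2 of [1] for POMGs. We work with it directly.

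For $\pi,\hat\pi\in\Pi^m$, let $\pi_i^{[h]}$ be the policy that follows $\hat\pi_i$ at step $h$ and $\pi_i$ at all other steps. The *one-step gains* are
$$D_{i,h}=V_i(\pi_i^{[h]},\pi_{-i})-V_i(\pi).$$

**Lemma 2.** *Under Assumption 1, $\max\Phi-\min\Phi\le NH$. Moreover, for $\eta\in[0,1]$, the policy with decision rules $\pi^+_{i,h}=(1-\eta)\pi_{i,h}+\eta\hat\pi_{i,h}$ satisfies*
$$\Phi(\pi^+)-\Phi(\pi)\ge\eta\sum_{i,h}D_{i,h}-N^2H^3\eta^2 .$$

Lemmas 1 and 2 are proved in Appendix A.

## 4 Independent Nash equilibrium learning algorithm

**Independent learning protocol.** All players run the following method of [1] simultaneously. Each sees only its own observations, actions and rewards. We number the iterations from 1. The proof of Theorem 1 works for any initial policy, so this shift is immaterial.

> **Algorithm 1** (at player $i$; the player index is omitted).
>
> **Input:** $K$, $T$, $m$, stepsizes $\eta^{(k)}\in(0,1]$, exploration probability $\zeta\in(0,1]$.
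>
> Let $\pi^{(1)}$ be uniform. For $k=1,\dots,K$:
>
> 1. Play $T$ episodes with the decision rules $\pi^{\zeta,(k)}_h=(1-\zeta)\pi_h^{(k)}+\zeta\,\mathrm{Unif}(\mathcal A_i)$.
> 2. Among the episodes with $(w_h,a_h)=(w,a)$, let $\hat r_h(w,a)$ be the average reward at step $h$, and let $\hat P_h(o\mid w,a)$ be the frequency of $o_{h+1}=o$. Both are $0$ if there is no such episode.
> 3. For $h=H,\dots,1$, compute
> $$\hat Q_h(w,a)=\hat r_h(w,a)+\sum_o\hat P_h(o\mid w,a)\,\hat V_{h+1}(w\circ(a,o)),\qquad \hat V_h(w)=\sum_a\pi^{(k)}_h(a\mid w)\,\hat Q_h(w,a).$$
> 4. Let $\hat\pi^{(k)}_h(\cdot\mid w)$ be a point mass at a maximizer of $\hat Q_h(w,\cdot)$. Set $\pi_h^{(k+1)}=(1-\eta^{(k)})\pi_h^{(k)}+\eta^{(k)}\hat\pi_h^{(k)}$.

Here and below, terms containing $\hat V_{H+1}$ are zero. By backward induction, $\hat Q_h$ and $\hat V_h$ take values in $[0,H-h+1]$.

## 5 Convergence to Nash equilibrium

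We begin with the estimation error. Fix an iteration $k$ and a player $i$, and freeze the data collected up to and including that iteration. In a fresh episode, let
$$Y_h=r_{i,h}+\hat V_{h+1}(w_{i,h+1})\in[0,H].$$
Let $p_h(w,a)$ be the probability that $(w_{i,h},a_{i,h})=(w,a)$ under the joint sampling policy $\pi^{\zeta,(k)}$. Define
$$e^{(k)}_{i,h}(w,a)=\Big|\hat Q_h(w,a)-\mathbb E_{\pi^{\zeta,(k)}}\big[Y_h\mid w_{i,h}=w,\ a_{i,h}=a\big]\Big|,\qquad \|e^{(k)}_{i,h}\|^2=\sum_{w,a}p_h(w,a)\,e^{(k)}_{i,h}(w,a)^2 .$$
Write $S=\sum_{k\in[K]}\eta^{(k)}$.

**Lemma 3.** *With probability at least $1-\delta$,*
$$\frac1S\sum_{k\in[K]}\eta^{(k)}\sum_{i,h}\|e^{(k)}_{i,h}\|\le4NH^2O\sqrt{\frac{(AO)^m\log(3/\delta)}{T}} .$$

**Proof overview.** A pair $(w,a)$ of probability $p$ has squared error of order $1/(Tp)$ and receives weight $p$. The two factors cancel, so no lower bound on visitation is needed.

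The last assumption compares the iterates with best responses.

**Assumption 4.** Let $\pi_i^{\star,k}$ maximize $V_i(\cdot,\pi^{(k)}_{-i})$ over $\Pi_i^m$. With the conventions $0/0=0$ and $1/\infty=0$, let
$$\kappa^{(k)}=\max_{i,h,w}\ d_{i,h}^{m,\pi_i^{\star,k}}(w)\Big/d_{i,h}^{m,\pi_i^{(k+1)}}(w)\ \in[1,\infty].$$
The number $\kappa\ge1$ satisfies $\sum_{k\in[K]}\eta^{(k)}/\kappa^{(k)}\ge S/\kappa$.

**Lemma 4.** *Let Assumptions 2 and 3 hold, and let $\zeta\le1/(2H)$. Let $D^{(k)}_{i,h}$ be the one-step gains of $(\pi^{(k)},\hat\pi^{(k)})$. On every run, for all $i$ and $k$,*
$$\frac{\mathrm{Gap}_i(\pi^{(k)})}{\kappa^{(k)}}\le\sum_hD^{(k)}_{i,h}+2H^3\eta^{(k)}+14H^3\theta+7NH^3\zeta+6H\sqrt{A/\zeta}\,\sum_h\|e^{(k)}_{i,h}\| .$$

**Proof overview.** Telescoping $\hat V$ along a true trajectory expresses the value of any deviation through the estimated advantages and the errors $e$. For one-step deviations, exploration controls the errors. For the best response, $\kappa^{(k)}$ controls the advantages and the errors together.

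**Theorem 1.** *Let Assumptions 1–4 hold, and let $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. Suppose all players run Algorithm 1 with $\eta^{(k)}=\Theta(1/\sqrt{N^2H^3k})$, any $\zeta\in(0,1]$, and*
$$m\ge\min\Big\{H,\ \frac{c_1}{\rho}\log\frac{2\kappa NH}{\epsilon}\Big\},\qquad T\ge c_2\frac{\kappa^2N^2H^6AO^2(AO)^m}{\zeta\,\epsilon^2}\log\frac1\delta,\qquad K\ge c_3\frac{\kappa^2N^2H^3(NH+\log\kappa)^2}{\epsilon^2},$$
*where $c_1,c_2,c_3$ depend only on the constants in $\Theta(\cdot)$. Then, with probability at least $1-\delta$,*
$$\min_{k\in[K]}\mathrm{Gap}(\pi^{(k)})\le\frac\epsilon2+14\kappa N^2H^3\zeta. \tag{1}$$
*In particular, for $\zeta=\epsilon/(28\kappa N^2H^3)$, some $\pi^{(k)}$ with $k\in[K]$ is an $\epsilon$-approximate Nash equilibrium of the POMG. With this $\zeta$ and the smallest admissible $m,T,K$, the sample and computational complexity are at most*
$$\Big(\frac{2\kappa NH}{\epsilon}\Big)^{\mathcal O(\rho^{-1}\log(AO))}\log\frac1\delta. \tag{2}$$

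**Proof overview.** We insert Lemma 4 into Lemma 2, sum over the iterations, and apply Lemma 3. Assumption 4 concerns the random iterates, and it need not hold almost surely: we prove (1) on every run that satisfies it and lies in the event of Lemma 3. The details are in Appendix B.

**Choice of the exploration probability.** Theorem 1 of [1] is printed with $\zeta=\epsilon$. Its proof then has a reward bias of $4NH\epsilon$, whereas its last step needs errors of order $\epsilon/(\kappa NH)$. No other proof can retain this choice.

**Proposition 1.** *Let $\epsilon=1/n$ for a sufficiently large integer $n$. There is a POMG with $H=1$, satisfying Assumptions 1–4 with $\rho=\beta=\kappa=1$, that has the following property. For $\zeta=\epsilon$, any stepsizes and any $K$, the probability that some iterate of Algorithm 1 is an $\epsilon$-approximate Nash equilibrium tends to $0$ as $T\to\infty$.*

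The example is given in Appendix C and plays no part in the proof of Theorem 1.

**Comparison with prior work.** The algorithm, assumptions, stepsizes and equilibrium notion of Theorem 1 are those of [1]. The remaining quantities compare as follows, using $A\ge2$ and $O\le1/\beta$.

- *Complexity.* The bound in [1] is $(\kappa NHAO/(\beta\epsilon))^{\mathcal O(\rho^{-1}\log(A/(\beta\epsilon)))}\log(1/\delta)$. It is implied by (2).
- *Window length.* The condition in [1] is $m\ge\min\{H,\,c_1\rho^{-1}\log(\kappa NHAO/(\beta\epsilon))\}$. It implies ours.
- *Episodes.* The condition in [1] is $T\ge c_2\kappa^2N^2H^6O^2A^{2m+2}\beta^{-2m}\epsilon^{-2m-2}\log(1/\delta)$. Its factor $\epsilon^{-2m}$ is the factor $\zeta^{-2m}$ of their Lemma 2. With $\zeta^{-2m}$ restored, it implies ours for every $\zeta$. Read literally, it implies ours whenever $\zeta\ge2^{-m}\epsilon$. For $c_1\ge8$, this includes our choice of $\zeta$ as soon as $m$ reaches the logarithmic threshold. If $m=H$ is below that threshold, the corrected $\zeta$ costs at most a factor $28\kappa N^2H^3$ over the literal value.
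- *Iterations.* The condition in [1] is $K\ge c_3\kappa^2N^4H^5A^2/\epsilon^2$. Up to the constant, it implies ours whenever $\kappa\le e^{NHA}$. For larger $\kappa$ we need an extra factor of at most $\log^2\kappa$, which we do not know how to remove. The analysis of [1] has a term $\log K$ in the same place (their Lemma 10), which the printed condition omits.

Both extra factors are included in (2).

## 6 Conclusion

The convergence of independent soft policy iteration in decoupled potential POMGs follows from a coupling, a Taylor expansion, a mean-square estimate and a telescoping identity. The argument never requires accurate estimates at rarely visited windows, which is why $\epsilon$ and $\beta$ disappear from the exponent.

**Limitations and future work.** As in [1], the guarantee concerns the best iterate, and Assumption 4 is a condition on the run rather than on the game. It would be useful to replace it by a condition that can be checked in advance.

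# Supplementary Material

## A Proofs for Section 3

### A.1 Finite-window approximation

*Proof of Lemma 1.* We omit the index $i$ from local quantities.

(a) We first show that $\|b_h(\cdot\mid\tau_h)-b_h^m(\cdot\mid w_h)\|_{TV}\le\theta$. For $h\le m$ the two beliefs are equal. For $h>m$, extend $\tau_h$ to any joint history. The full and restarted joint beliefs arise from two beliefs at step $h-m+1$ through the same $m-1$ updates. By Assumption 2 they are within $\theta$, and hence so are their $i$-th marginals.

Given $(\tau_h,a_h)$, the local state has law $b_h(\cdot\mid\tau_h)$ whatever $\sigma$ is, and it is independent of the other players. The mean reward is the average of a $[0,1]$-valued function over this law, and the law of the next observation is the average of a probability kernel. Replacing $b_h$ by $b_h^m$ gives $R_h$ and $P_h^m$, and changes each by at most $\theta$.

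(b) Couple the two processes so that they have the same first observation and take the same actions while their histories agree. By (a), each of the $H-1$ later observations can be coupled to cause a first disagreement with probability at most $\theta$.

(c) Let $J(\sigma)$ be the mean of $\sum_hR_h(w_h,a_h)$ in the window process. By (a) and (b), for every $\sigma\in\Pi_i^H$,
$$|V_i(\sigma,\pi_{-i})-J(\sigma)|\le H\theta+H(H-1)\theta=H^2\theta .$$
The window process is a Markov decision process with state $w_h$. By backward induction, the maximum of $J$ over $\Pi_i^H$ is attained in $\Pi_i^m$. Therefore
$$\max_{\Pi_i^H}V_i(\cdot,\pi_{-i})\le\max_{\Pi_i^m}J+H^2\theta\le\max_{\Pi_i^m}V_i(\cdot,\pi_{-i})+2H^2\theta .\qquad\square$$

### A.2 Potential structure

*Proof of Lemma 2.* By Assumption 1, $V_i-\Phi$ is the mean of a function of the other players' trajectories, so it does not depend on $\pi_i$. Changing one player's policy thus changes $\Phi$ by at most $H$. Changing the players one at a time gives the first claim.

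For $x\in[0,1]^{N\times H}$, let $\pi^x_{i,h}=(1-x_{i,h})\pi_{i,h}+x_{i,h}\hat\pi_{i,h}$. The probability of a trajectory contains exactly one factor from each decision rule. Hence $F(x)=\Phi(\pi^x)$ and $F_i(x)=V_i(\pi^x)$ are affine in each coordinate. By the first paragraph, $\partial_{i,h}F=\partial_{i,h}F_i$, and in particular $\partial_{i,h}F(0)=D_{i,h}$.

The pure second derivatives of $F$ vanish. A mixed derivative $\partial_{j,l}\partial_{i,h}F=\partial_{j,l}\partial_{i,h}F_i$ is a sum of two values of $F_i\in[0,H]$ minus two others, so its absolute value is at most $2H$. Taylor's theorem gives
$$F(\eta\mathbf 1)\ge F(0)+\eta\sum_{i,h}D_{i,h}-\tfrac12(NH)^2\cdot2H\,\eta^2 .\qquad\square$$

## B Proofs for Section 5

### B.1 Model estimation on average

*Proof of Lemma 3.* Condition on the iterations before $k$, and consider one estimate $\hat r_h(w,a)$ or $\hat P_h(o\mid w,a)$ of one player. Let $p=p_h(w,a)$. Let $\Delta\in[-1,1]$ be the difference between the estimate and the corresponding conditional mean given $(w,a)$ under $\pi^{\zeta,(k)}$.

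The number $n$ of episodes that visit $(w,a)$ at step $h$ is binomial with parameters $T$ and $p$. Given which episodes these are, the estimate is an average of $n$ i.i.d. variables in $[0,1]$. Hoeffding's inequality [19] states that $\Pr(|\Delta|>x\mid n)\le2e^{-2nx^2}$, and this is trivially true for $n=0$. Since $1-e^{-2x^2}\ge x^2/2$ for $x\in[0,1]$,
$$\Pr(|\Delta|>x)\le2\big(1-p(1-e^{-2x^2})\big)^T\le2e^{-Tpx^2/2}. \tag{3}$$
For $x>1$ the left side is zero. Thus $\Pr(Tp\Delta^2>y)\le2e^{-y/2}$ for all $y\ge0$, and
$$\mathbb E\,e^{Tp\Delta^2/4}\le1+\int_0^\infty\tfrac14e^{y/4}\cdot2e^{-y/2}\,dy=3 .$$

In each iteration, the players together compute the same number $M\le2NHO(AO)^m$ of estimates. Let $X_k$ be the sum of $p\Delta^2$ over those of iteration $k$, and let $\bar X=S^{-1}\sum_k\eta^{(k)}X_k$. Then $\bar X/M$ is a convex combination of the variables $p\Delta^2$ with deterministic weights. Convexity of the exponential gives $\mathbb E\,e^{T\bar X/(4M)}\le3$. By Markov's inequality, with probability at least $1-\delta$,
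$$\bar X\le4M\log(3/\delta)/T .$$

Since $0\le\hat V_{h+1}\le H$, we have $e^{(k)}_{i,h}(w,a)\le H\sum|\Delta|$, where the sum runs over the at most $2O$ estimates attached to $(i,h,w,a)$. By Cauchy–Schwarz, $\sum_{i,h}\|e^{(k)}_{i,h}\|^2\le2OH^2X_k$. A second application of Cauchy–Schwarz gives
$$\frac1S\sum_k\eta^{(k)}\sum_{i,h}\|e^{(k)}_{i,h}\|\le\sqrt{NH\cdot2OH^2\bar X}.$$
Inserting the bounds on $\bar X$ and $M$ proves the lemma. $\square$

### B.2 From one-step gains to the Nash gap

*Proof of Lemma 4.* Fix $i$ and $k$ and omit them where possible. In particular, $\tau_h,w_h,a_h$ belong to player $i$. The data are frozen, and $\mathbb E_\sigma$ refers to a fresh episode of the POMG under $(\sigma,\pi_{-i})$. Put
$$\alpha_h(w,a)=\hat Q_h(w,a)-\hat V_h(w),\qquad g_h(w)=\max_a\alpha_h(w,a)\in[0,H],\qquad \gamma=2H^2\theta+NH^2\zeta .$$
Inside expectations, functions with index $h$ are evaluated at $w_h$ or $(w_h,a_h)$.

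*Step 1: telescoping.* Let $\sigma\in\Pi_i^m$. By Lemma 1(a), $\mathbb E_\sigma[Y_h\mid\tau_h,a_h]$ is within $\theta+(H-1)\theta=H\theta$ of
$$R_h(w_h,a_h)+\sum_oP^m_h(o\mid w_h,a_h)\,\hat V_{h+1}(w_h\circ(a_h,o)).$$
Taking $\sigma=\pi_i^\zeta$ and averaging over histories shows that the same holds for $\mathbb E_{\pi_i^\zeta}[Y_h\mid w_h,a_h]$.

Letting the other players explore as well changes this last mean by at most $NH\zeta$. Indeed, their trajectories are independent of player $i$'s and affect only the reward, and the probability that any of them ever explores is at most $NH\zeta$. By the definition of $e_h$, it follows that
$$\big|\mathbb E_\sigma[Y_h\mid\tau_h,a_h]-\hat Q_h(w_h,a_h)\big|\le\gamma/H+e_h(w_h,a_h).$$

As in value difference lemmas [9, 18], every trajectory satisfies
$$\sum_hr_{i,h}=\hat V_1(w_1)+\sum_h\alpha_h(w_h,a_h)+\sum_h\big(Y_h-\hat Q_h(w_h,a_h)\big).$$
The number $v=\mathbb E\hat V_1(w_1)$ does not depend on $\sigma$. Taking expectations gives
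$$\Big|V_i(\sigma,\pi_{-i})-v-\sum_h\mathbb E_\sigma\alpha_h\Big|\le\gamma+\sum_h\mathbb E_\sigma e_h. \tag{4}$$

*Step 2: one-step deviations.* Suppose that $\sigma$ differs from $\pi_i$ at no more than one step. The likelihood ratio of any local trajectory under $\sigma$ and $\pi_i^\zeta$ is
$$\prod_h\frac{\sigma_h(a_h\mid w_h)}{\pi^\zeta_{i,h}(a_h\mid w_h)}\le\frac A\zeta\,(1-\zeta)^{-(H-1)}\le\frac{2A}\zeta,$$
because $\zeta\le1/(2H)$. Hence, for every $h$,
$$\mathbb E_\sigma e_h\le(\mathbb E_\sigma e_h^2)^{1/2}\le\xi_h:=\sqrt{2A/\zeta}\,\|e_h\|. \tag{5}$$
Let $\xi=\sum_h\xi_h$. The advantage $\alpha_l$ has mean zero at any step $l$ where the action is drawn from $\pi_{i,l}$. The sum of mean advantages in (4) is therefore $0$ for $\sigma=\pi_i$, and $\mathbb E_{\pi_i}g_h$ for $\sigma=\pi_i^{[h]}$. So (4) and (5) give
$$|V_i(\pi)-v|\le\gamma+\xi,\qquad \mathbb E_{\pi_i}g_h\le D_h+2(\gamma+\xi). \tag{6}$$

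Now let $f_h(w)=g_h(w)+\max_ae_h(w,a)\in[0,2H]$. Apply (5) to the policy that plays a maximizer of $e_h(w_h,\cdot)$ at step $h$ and follows $\pi_i$ otherwise. This gives $\mathbb E_{\pi_i}\max_ae_h(w_h,a)\le\xi_h$, and thus
$$\sum_h\mathbb E_{\pi_i}f_h\le\sum_hD_h+2H(\gamma+\xi)+\xi. \tag{7}$$

*Step 3: the best response.* Write $\pi^\star=\pi_i^{\star,k}$, $\pi^+=\pi_i^{(k+1)}$ and $\lambda=1/\kappa^{(k)}\in[0,1]$. Combine Lemma 1(c), inequality (4) for $\sigma=\pi^\star$, and the first part of (6). Since $2H^2\theta\le\gamma$ and $\alpha_h+e_h\le f_h$, we obtain
$$\mathrm{Gap}_i(\pi)\le3\gamma+\xi+\sum_h\mathbb E_{\pi^\star}f_h. \tag{8}$$
Next,
$$\lambda\,\mathbb E_{\pi^\star}f_h\le\lambda\langle d_h^{m,\pi^\star},f_h\rangle+\gamma\le\langle d_h^{m,\pi^+},f_h\rangle+\gamma\le\mathbb E_{\pi^+}f_h+2\gamma\le\mathbb E_{\pi_i}f_h+2\gamma+2H^2\eta. \tag{9}$$
The first and third inequalities follow from Lemma 1(b) and $0\le f_h\le2H$. The second uses $f_h\ge0$ and the definition of $\kappa^{(k)}$. The fourth holds because $\pi^+$ can be coupled to agree with $\pi_i$ at every step with probability at least $1-H\eta$.

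Multiply (8) by $\lambda\le1$, then use (9) and (7):
$$\lambda\,\mathrm{Gap}_i(\pi)\le\sum_hD_h+(4H+3)\gamma+(2H+2)\xi+2H^3\eta\le\sum_hD_h+7H\gamma+4H\xi+2H^3\eta .$$
Substituting $\gamma$ and $\xi$ and using $4\sqrt2\le6$ completes the proof. $\square$

### B.3 Proof of Theorem 1

If $\zeta>1/(2H)$, then (1) holds because $\mathrm{Gap}\le NH$. So assume $\zeta\le1/(2H)$, and work on the event of Lemma 3. Let $L=N^2H^3$, and let $c_-,c_+>0$ be constants with $c_-\le\eta^{(k)}\sqrt{Lk}\le c_+$.

Sum Lemma 4 over the players, multiply by $\eta^{(k)}$, and apply Lemma 2:
$$\frac{\eta^{(k)}}{\kappa^{(k)}}\mathrm{Gap}(\pi^{(k)})\le\Phi(\pi^{(k+1)})-\Phi(\pi^{(k)})+3L(\eta^{(k)})^2+\eta^{(k)}\Big(14NH^3\theta+7L\zeta+6H\sqrt{A/\zeta}\sum_{i,h}\|e^{(k)}_{i,h}\|\Big). \tag{10}$$

We discard the earliest iterations, whose stepsizes are large. Let $k_0\in[K]$ be the first index with $\sum_{k\le k_0}\eta^{(k)}>S/(2\kappa)$. Since $\kappa^{(k)}\ge1$, Assumption 4 gives
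$$\sum_{k=k_0}^K\frac{\eta^{(k)}}{\kappa^{(k)}}\ge\frac S{2\kappa}.$$
Moreover, $S\ge c_-\sqrt{K/L}$ and $\sum_{k\le k_0}\eta^{(k)}\le2c_+\sqrt{k_0/L}$. Hence $K/k_0\le(4\kappa c_+/c_-)^2$, and
$$L\sum_{k=k_0}^K(\eta^{(k)})^2\le c_+^2\big(1+\log(K/k_0)\big)=\mathcal O(1+\log\kappa).$$

Sum (10) from $k_0$ to $K$ and divide by $S/(2\kappa)$. The potential terms add up to at most $NH$. The last term of (10) is nonnegative, so we may extend its sum to all of $[K]$ and apply Lemma 3. For a constant $C$ that depends only on $c_-$ and $c_+$, this yields
$$\min_{k\in[K]}\mathrm{Gap}(\pi^{(k)})\le14\kappa L\zeta+C\kappa\left(NH^3\theta+NH^3O\sqrt{\frac{A(AO)^m\log(3/\delta)}{\zeta T}}+(NH+\log\kappa)\sqrt{\frac LK}\right).$$
Recall that $\theta\le e^{-\rho(m-1)}$, that $\theta=0$ if $m=H$, and that $\log(3/\delta)\le3\log(1/\delta)$. For large enough $c_1,c_2,c_3$, the conditions on $m$, $T$ and $K$ make each of the three terms in parentheses at most $\epsilon/(6C\kappa)$. This proves (1), and with it the equilibrium claim.

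The algorithm uses $TK$ episodes. In each iteration, each player makes one pass over its data and one backward pass over $\mathcal O(HO(AO)^m)$ table entries. For the stated $\zeta$ and the smallest admissible $m,T,K$, both complexities are therefore at most
$$(2\kappa NH/\epsilon)^{\mathcal O(1)}\,(AO)^{m+2}\log(1/\delta).$$
Since $m+2=\mathcal O(\rho^{-1}\log(2\kappa NH/\epsilon))$ and $\rho^{-1}\log(AO)\ge\log2$, this gives (2). $\square$

## C Necessity of a smaller exploration probability

*Proof of Proposition 1.* Take $H=m=1$ and $N=n+1$, with one state and one observation per player. Each player $j\le n$ chooses a bit $a_j$, and we set $Z=\prod_{j\le n}a_j$. Player $N$ chooses a forecast $q\in\{0,\epsilon,2\epsilon,\dots,1\}$. The rewards are
$$r_N=\tfrac13\big(1-(q-Z)^2\big),\qquad r_j=r_N+\tfrac23a_j\quad(j\le n).$$
They lie in $[0,1]$, and $\phi=r_N+\frac23\sum_ja_j$ is a potential. Assumptions 2–4 hold trivially, on every run, with $\rho=\beta=\kappa=1$.

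Bit $1$ is always better than bit $0$ by at least $1/3$. If $\mathbb EZ=z$, the mean reward of the forecast $q$ is $-(q-z)^2/3$ plus a term that does not depend on $q$. A forecast farther than $\epsilon$ from $z$ is thus worse than the best one by more than $\epsilon^2/4$.

Every action is sampled with probability at least $\epsilon/(n+1)$. By (3) and a union bound, with probability tending to $1$ as $T\to\infty$, all reward estimates in all $K$ iterations are within $\epsilon^2/10$ of their means. We work on this event.

Each player $j\le n$ always has greedy action $1$. Under $\pi^{(k)}$ it therefore plays $0$ with probability $x_k=\frac12\prod_{l<k}(1-\eta^{(l)})$. The means of $Z$ without and with exploration are
$$z_k=(1-x_k)^n,\qquad z_k'=\big(1-\epsilon/2-(1-\epsilon)x_k\big)^n .$$
The greedy forecast in iteration $l$ is at most $z_l'+\epsilon$, and $z'_l$ is nondecreasing in $l$. So $\pi_N^{(k)}$ puts mass at least $1-2x_k$ on forecasts $q\le z_k'+\epsilon$.

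Suppose that $\pi^{(k)}$ is an $\epsilon$-approximate Nash equilibrium. Player 1 has gap at least $x_k/3$, so $t=nx_k\in[0,3]$. As $n\to\infty$, uniformly over such $t$,
$$z_k-z_k'-\epsilon=e^{-t}(1-e^{-1/2})+o(1).$$
Since $e^{-3}(1-e^{-1/2})>1/60$, the left side exceeds $1/60$ for large $n$. By switching to the forecast nearest to $z_k$, player $N$ then gains at least
$$\frac13\Big(\frac{1-6\epsilon}{3600}-\epsilon^2\Big).$$
This exceeds $\epsilon$ for large $n$, a contradiction. $\square$
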